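# Near-linear algorithms for medians and centers in interval and circular-arc graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *p*-median problem asks for $p$ vertices of a graph that minimize the total distance from the vertices to their nearest chosen vertex. The *p*-center problem minimizes the largest such distance. We study both on connected $n$-vertex interval and circular-arc graphs with unit edge lengths and unit demands, given by a model with sorted endpoints. We solve the *p*-median problem in $O(n\log(2\min\{p,n/p\}))$ time on interval graphs and in $O(n\log(2n/p))$ time on circular-arc graphs. The previous bounds were $O(pn\log n)$ and $O(pn^2\log n)$. We also solve the *p*-center problem on circular-arc graphs in $O(n)$ time, improving $O(pn)$. The algorithms are deterministic and use linear space on a word RAM. For unsorted endpoints and $p\le n^{1-\varepsilon}$, the resulting $O(n\log n)$ bound for the *p*-median cost is optimal among algorithms that inspect endpoints only by comparisons.

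## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices with edges of length one, and let $1\le p\le n$. A *p-median* is a set $X$ of $p$ vertices minimizing $\sum_{v\in V}d(v,X)$. A *p-center* minimizes $\max_{v\in V}d(v,X)$. Finding a *p*-median is NP-hard in general [17]. It takes $O(pn^2)$ time on trees [19], and Hassin and Tamir [15] used the quadrangle inequality to obtain $O(pn)$ time for sorted points on a line.

An *interval graph* is the intersection graph of intervals on a line, and a *circular-arc graph* is the intersection graph of arcs on a circle. We assume that such a model is given with its endpoints sorted. Bespamyatnikh, Bhattacharya, Keil, Kirkpatrick and Segal [5] gave algorithms for both problems on these classes. Cheng, Kang and Ng [10] later solved the *p*-center problem on interval graphs in linear time. We know of no improvement to the three bounds of [5] shown below, and we improve all three.

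| Problem | Bound in [5] | This paper |
|---|---|---|
| *p*-median, interval graphs | $O(pn\log n)$ | $O(n\log(2\min\{p,n/p\}))$ |
| *p*-median, circular-arc graphs | $O(pn^2\log n)$ | $O(n\log(2n/p))$ |
| *p*-center, circular-arc graphs | $O(pn)$ | $O(n)$ |

In particular, a *p*-median can be found in $O(n\log n)$ time on either class, for every $p$. We leave open whether linear time suffices for every $p$ when the endpoints are sorted.

We express the *p*-median problem as a shortest path or cycle problem with a prescribed number of links and weights that satisfy the quadrangle inequality. Several methods for such problems are known, and we use three of them.

- For integer weights, Bein, Larmore and Park [3] search for a suitable charge per link; see also [2].
- Chi and Lian [11] recently found a shortest $k$-link path on $n$ nodes in $O(n\log(k+1))$ time by merging blocks.
- Boyce et al. [6] and Aggarwal et al. [1] pass from a rooted cycle to an unrooted one by divide and conquer.

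These bounds assume that a link weight is available in constant time. Here a link weight involves two-dimensional range counting, as in [5], and a query per weight would cost a further, nearly logarithmic factor. Our problem is also a case of the unimodal-cost $k$-median problem of Chen and Xu [9], and of interval stabbing with a prescribed number of points [7]. However, writing it out in either form can take $\Theta(n^2)$ space.

The main new ingredient is a way to run the underlying dynamic programs in linear time without range counting. We divide the graph into layers and show that the weight of a link ending at a layer boundary takes constant time to compute. Matrix searching on these links locates the remaining optimal links approximately. After that, each vertex has to be examined only three times.

Section 2 gives the reduction, and Section 3 gives the linear-time dynamic programs. Sections 4 and 5 treat medians in interval and circular-arc graphs. Section 6 treats centers.

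## 2 Preliminaries

We work on a RAM with words of $\Theta(\log n)$ bits. Endpoints are distinct, and no arc is the whole circle. If the arcs leave a point uncovered, cutting there gives an interval model. So by the *circular case* we mean that the arcs cover the circle.

In that case we unroll the circle onto the line, turning each arc into a periodic family of intervals, its *copies*. Paths of $G$ lift to the line, and paths on the line project to walks in $G$. Hence the distance between two arcs is the least distance from a fixed copy of one to a copy of the other.

Every interval on the line is a *client*. A client contained in no other client is a *site*. Let $m$ be the number of maximal intervals or arcs in the model. Left and right endpoints order the sites in the same way. We number them $1,\dots,m$ in the interval case. In the circular case we number them by all integers, so that $x+m$ is the next copy of $x$. A *range* is a set of consecutive integers.

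The sites meeting a client $v$ form a range $[l_v,r_v]$. As in [5, 8], we use the successor functions $L(x)=l_x$ and $R(x)=r_x$ of a site $x$. In the interval case we add *dummy sites*, which are not clients, by setting $R(x)=x+1$ for $x\le0$ and for $x\ge m$, and $L(y)=y-1$ for $y\le1$ and for $y>m$. Consecutive sites meet. So in both cases $L$ and $R$ are nondecreasing maps of the integers, and

$$L(x)<x<R(x),\qquad y\le R(x)\iff L(y)\le x. \tag{1}$$

Every client satisfies

$$R(l_v-1)\le r_v\le R^2(l_v). \tag{2}$$

For the first inequality, site $l_v-1$ ends before $v$ begins, so every site meeting it begins before $v$ ends. If $l_v-1$ is the dummy site $0$, the inequality is immediate. For the second, a site containing $v$ meets both $l_v$ and $r_v$. All these values are obtained in $O(n)$ time by scanning the sorted endpoints, over a constant number of turns in the circular case.

The *ball* of $v$ of order $t\ge0$ is the range $B(v,t)=[L^t(l_v),R^t(r_v)]$. Balls with different pairs $(v,t)$ are counted separately.

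**Lemma 1.** A non-dummy site $x$ lies in $B(v,t)$ if and only if its distance from $v$ on the line is at most $t+1$.

*Proof.* This is the definition for $t=0$. An inner vertex of a path can be replaced by a site containing it. So a site is within distance $t+2$ of $v$ exactly when it meets a site within distance $t+1$. The sites meeting a member of $[i,j]$ are the non-dummy members of $[L(i),R(j)]$, and induction finishes the proof. ∎

For integers $x,y$, let $w(x,y)$ be the number of balls $[l,r]$ with $x<l$ and $r<y$. Each ball contributes the product of a nonincreasing function of $x$ and a nondecreasing function of $y$. This gives the quadrangle inequality

$$w(x,y)+w(x',y')\le w(x,y')+w(x',y)\qquad(x\le x',\ y\le y'). \tag{3}$$

A *chain* with $k$ links is a sequence $x_0\le\dots\le x_k$ of integers. It is *strict* if its terms are distinct. Its *weight* is $\sum_i w(x_{i-1},x_i)$, the number of balls between $x_0$ and $x_k$ that contain no $x_i$. Adding a term never increases the weight. So if $k\le x_k-x_0$, a chain can be made strict in $O(x_k-x_0)$ time, keeping its ends and its number of links and not increasing its weight.

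In the circular case a *periodic chain* is a nondecreasing sequence $(x_i)_{i\in\mathbb Z}$ with $x_{i+p}=x_i+m$. Its weight is $W(x)=\sum_{i=1}^p w(x_{i-1},x_i)$, which does not change when the indices are shifted.

**Lemma 2.** If $p\ge m$, any $p$ vertices that include all maximal intervals or arcs form a *p*-median. Let $p<m$. A *p*-median is obtained in $O(n)$ time from a minimum-weight chain with $p+1$ links from $-m$ to $2m+1$ in the interval case, and from a minimum-weight periodic chain in the circular case. Its cost is $n-p$ plus that weight.

*Proof.* Put $h(X)=\sum_v\max\{d(v,X)-1,0\}$. A set of $p$ vertices has cost $n-p+h(X)$. The value of $h$ does not increase when we add a vertex, or replace a member by a maximal interval or arc containing it. This proves the first claim. It also shows that we may minimize $h$ over nonempty sets of at most $p$ sites and then pad the set.

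By Lemma 1, $h(X)$ counts the balls that miss $X$. In the circular case $X$ stands for all its copies, and balls are counted up to translation by multiples of $m$. Each missed class has exactly one member between $x_0$ and $x_p$, so $h(X)=W(x)$.

In the interval case, a ball containing $-m$ or $2m+1$ has order greater than $m$ and therefore contains $[1,m]$. Thus, for $X\subseteq[1,m]$, the weight of the chain with inner terms $X$ is $h(X)$. Finally, every ball meets $[1,m]$. So moving a dummy inner term to the nearer of $1$ and $m$ does not increase the weight. ∎

We use the following known algorithms. In the first two, $\hat w$ satisfies (3) and can be evaluated in constant time.

**(A)** The leftmost minimizer $x$ of $g(x)+\hat w(x,y)$ is nondecreasing in $y$. For given sorted sets of columns $x$ and rows $y$, all these minimizers can be found in linear time [1].

**(B)** The minimizers of $g(x)+\hat w(x,y)$ over $u\le x<y$ can be reported for $y=u+1,\dots,z$ in order, in $O(z-u)$ total time. This holds even if $g(x)$, for $x>u$, is supplied only after the answer for $y=x$ has been reported [13, 18]. Adding a sufficiently small positive multiple of $x$ to $g(x)$ makes them the leftmost minimizers.

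**(C)** After linear preprocessing of a forest, the $t$-th ancestor of a node can be found, or reported not to exist, in constant time [4].

The next lemma is the union-find technique used by Gawrychowski [14] for unit-Monge matrices.

**Lemma 3.** On an array of length $k$, a sequence of $q$ operations "add 1 to a prefix" and "report the minimum and its position" takes $O(k+q)$ time.

*Proof.* Call a position *live* if no later entry is smaller. An earlier entry never decreases relative to a later one, so a position that dies stays dead. The live entries are nondecreasing, and the first is the minimum. We store the first live value and the differences between consecutive live values.

An increment can change only the first value and the difference that spans the end of the prefix. While this difference is negative, we delete the live position on its left and update the stored numbers. Finding the last live position of a prefix under deletions is interval union-find, which takes constant amortized time [12]. ∎

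## 3 Dynamic programming by layers

We work in the range $[s,e]$, where $[s,e]=[-m,2m+1]$ in the interval case and $[s,e]=[0,2m]$ in the circular case. Define *anchors* $c_J=L^{H-J}(e+1)$ for $J\le H$, with $H$ chosen so that $c_0\le s<c_1$. *Layer* $J$ is the range $[c_J,c_{J+1}-1]$, and $\operatorname{lay}(x)$ is the layer of $x$. By (1),

$$x\ge c_J\iff R(x)\ge c_{J+1}\qquad(J<H).$$

Thus $R$ maps each layer into the next, as long as the next one exists. By (2), $l_v>x$ implies $r_v\ge R(x)$. It follows that

$$w(x,y)=0\quad\text{if $x$ and $y$ lie in the same layer.} \tag{4}$$

We keep only the $O(n)$ clients with $c_0\le l_v$ and $r_v<c_H$, sorted by $r_v$. No others contribute to $w$ on $[c_0,c_H]$. Let $\alpha(x)$ count the kept clients with $l_v\le x$, and let $\beta(y)$ count those with $r_v<y$.

The maps $R$ and $L$ define two forests on $[c_0,c_H]$. We preprocess them by (C), and store the sums of $\alpha$ along root paths in the first and of $\beta$ along root paths in the second. Then iterates that stay in $[c_0,c_H]$, and the corresponding sums $\sum_{t<T}\alpha(R^t x)$ and $\sum_{t<T}\beta(L^t y)$, take constant time. The preprocessing takes $O(n)$ time and is done once.

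**Lemma 4.** After $O(n)$ further preprocessing, $w(x,c_J)$ can be computed in constant time for $s\le x\le e$ and $0\le J\le H$.

*Proof.* Let $I=\operatorname{lay}(x)$. If $I\ge J$ the value is zero, so assume $I<J$. Write $C(x,y)$ for the number of clients with $x<l_v$ and $r_v<y$. By (1),

$$w(x,c_J)=\sum_{t\ge0}C(R^t x,\,c_{J-t}).$$

The terms are nonincreasing in $t$. We distinguish three cases according to $\delta=J-I-2t$.

- If $\delta\ge3$, every client with $l_v\le R^t x$ has $r_v\le R^{t+2}x<c_{J-t}$, by (2). So the term is $\beta(c_{J-t})-\alpha(R^t x)$.
- If $\delta=2$, the term is $E(R^t x)$, where $E(x')=C(x',c_{\operatorname{lay}(x')+2})$.
- If $\delta\in\{0,1\}$, every client with $l_v>R^t x$ has $r_v\ge R^{t+1}x\ge c_{J-t}$. So this term and all later ones vanish.

The terms of the first kind are summed in constant time, and there is at most one term of the second kind.

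It remains to tabulate $E$. By (2), $E(x')$ counts the clients that have $l_v>x'$ and have $r_v$ in the layer following that of $x'$. Bucket sort the clients by $(\operatorname{lay}(r_v),l_v)$. One scan per layer then gives all values of $E$ in $O(n)$ total time. ∎

A *block* is a range $[u,z]\subseteq[s,e]$. Its *size* is

$$\mu(u,z)=z-u+\#\{v:u<r_v<z\}.$$

The next lemma shows that a link ending inside a layer depends in a nontrivial way only on clients near the middle of the link.

**Lemma 5.** Let $x^-\le x^+$ lie in a block $[u,z]$, in layers $I^-\le I^+\le J<H$. Consider the clients $v$ with $u<r_v<z$ for which $K=\operatorname{lay}(r_v)$ satisfies

$$K\le J,\qquad I^-+J\le 2K\le I^++J+2. \tag{5}$$

Let $\mathcal L$ be the list of their balls $B(v,J-K)$, and let $\nu(x,y)$ count the balls $[l,r]\in\mathcal L$ with $x<l$ and $r<y$. Then for $x\in[x^-,x^+]$ and all $y\le z$ in layer $J$,

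$$w(x,y)=w(x,c_J)+\gamma(y)+\nu(x,y),$$

where $\gamma(y)$ does not depend on $x$ and can be computed in constant time.

*Proof.* The difference $w(x,y)-w(x,c_J)$ counts the balls $[l,r]$ with $x<l$ and $c_J\le r<y$. A client with $K=\operatorname{lay}(r_v)>J$ has no ball ending in layer $J$. A client with $K\le J$ has exactly one, namely the ball of order $t=J-K$. By (1) and (2) we have $c_{K-2}\le l_v<c_{K+1}$, so the left end of that ball satisfies

$$c_{2K-J-2}\le l\le c_{2K-J+1}.$$

If $2K<I^-+J$, then $l\le c_{I^-}\le x$, and the ball is not counted.

If $2K>I^++J+2$, then $l\ge c_{I^++1}>x$. The ball is then counted exactly when $r_v<L^t y$. Since $c_K\le L^t y\le c_{K+1}$, these clients together contribute

$$\gamma(y)=\sum_{0\le t<T}\bigl(\beta(L^t y)-\beta(L^t c_J)\bigr),\qquad T=J-\lfloor (I^++J+2)/2\rfloor .$$

The remaining clients satisfy (5). Those with $r_v\le u$ or $r_v\ge z$ are not counted, and the others contribute $\nu(x,y)$. ∎

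A *rectangle* consists of ranges $X$ and $Y$ with $\max X\le\min Y$, and a function $g$ on $X$. To *solve* it is to find $\min_{x\in X}\,(g(x)+w(x,y))$ and a minimizer, for every $y\in Y$. It is *thin* if $Y$ lies in one layer. A sequence of rectangles is *ordered* if $\max X_i\le\min X_{i+1}$ and $\max Y_i\le\min Y_{i+1}$ for all $i$.

**Lemma 6.** An ordered sequence of $q$ thin rectangles in a block $[u,z]$ can be solved in $O(q+\mu(u,z))$ time. The rectangles with rows in a given layer need not be known until those of the earlier layers have been solved.

*Proof.* Consider the rectangles with rows in layer $J$. Let $[x^-,x^+]$ be the smallest range containing their columns, and form the list $\mathcal L$ of Lemma 5. Its clients are consecutive in the order by $r_v$ and are located using $\beta$. Each ball is found by (C). Discard the balls with $l\le x^-$ or $r\ge z$, and bucket the others by $r$.

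We sweep $y$ through the part of layer $J$ inside the block. A ball is *passed* once $r<y$. We maintain a pointer $x$, initially $x^-$, the value $\nu(x,y)$, and the number of passed balls with each left end in $[x^-,x^+]$. Passing a ball, or increasing $x$ by one, takes constant time.

To solve the next rectangle $(X,Y,g)$, advance $y$ to $\min Y$ and move $x$ across $X$. Using Lemma 4, this gives the array

$$g(x)+w(x,c_J)+\nu(x,\min Y),\qquad x\in X.$$

Now advance $y$ through $Y$. Passing a ball $[l,r]$ adds 1 to the prefix $x<l$ of the array. By Lemma 5, the answer for $y$ is the minimum of the array plus $\gamma(y)$, and Lemma 3 supplies it. Since the sequence is ordered, neither pointer moves backwards.

Over all layers, the sizes of the rectangles and the pointer moves sum to $O(q+z-u)$. It remains to bound the lists. For layers $J<J'$, the value of $I^+$ at $J$ is at most the value of $I^-$ at $J'$. Hence the ranges $[I^-+J,\,I^++J]$ of different layers are disjoint. After they are extended by two on the right, each integer lies in at most three of them. By (5), each client is listed at most three times, and only clients with $u<r_v<z$ are listed. ∎

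We now derive the two procedures used in the rest of the paper.

**Lemma 7.** Any ordered sequence of $q$ rectangles in a block $[u,z]$ can be solved in $O(q+\mu(u,z))$ time.

*Proof.* For each rectangle $(X,Y,g)$, use (A) and Lemma 4 to find the leftmost minimizer for every anchor in $Y$. This takes $O(|X|+|Y|)$ time. The rows of $Y$ in layer $J$ have their leftmost minimizers between those of $c_J$ and $c_{J+1}$. Here we use $\min X$ if $c_J\notin Y$, and $\max X$ if $c_{J+1}\notin Y$. This cuts the sequence into an ordered sequence of $O(q+z-u)$ thin rectangles, to which Lemma 6 applies. ∎

A strict chain from $u$ to $z$ is *$\lambda$-optimal* if it minimizes its weight plus $\lambda$ times its number of links.

**Lemma 8.** Let $2\lambda$ be an integer of $O(\log n)$ bits. A $\lambda$-optimal chain across a block $[u,z]$, and its weight, can be found in $O(\mu(u,z))$ time.

*Proof.* We compute $F(u)=0$ and

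$$F(y)=\lambda+\min_{u\le x<y}\bigl(F(x)+w(x,y)\bigr),$$

together with the minimizers, one layer at a time. By (4), the columns $x$ in the layer of $y$ contribute just a running minimum of $F$. This settles the first layer $J_0=\operatorname{lay}(u)$. For a later layer $J$ we also need the minimum over the columns $u\le x<c_J$.

Let $\xi_J$ be the leftmost minimizer of $F(x)+w(x,c_{J+1})$ over $u\le x<c_J$, and put $\xi_{J_0}=u$. We claim that for $y$ in layer $J$, the leftmost minimizer over $u\le x<c_J$ lies in $[\xi_{J-1},\xi_J]$. It is at most $\xi_J$ by (A). It is at least the leftmost minimizer for row $c_J$ over the same columns. That minimizer is at least $\xi_{J-1}$, because adding columns on the right cannot move a leftmost minimizer to the left. This proves the claim.

To obtain the $\xi_J$, run (B) with $g=F$ and $\hat w(x,y)=w(x,c_{\operatorname{lay}(y)+1})$. This function satisfies (3) and takes constant time by Lemma 4. At $y=c_J$ the algorithm reports $\xi_J$, having used only values $F(x)$ with $x<c_J$.

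We then solve the thin rectangle with columns $[\xi_{J-1},\xi_J]$, values $F$, and the rows of layer $J$ inside the block. With the running minimum, this gives $F$ on that layer, and (B) can continue. These rectangles form an ordered sequence, so Lemma 6 gives the time bound. ∎

## 4 *p*-median in interval graphs

Fix a block $[u,z]$. For $1\le k\le z-u$, let $f(k)$ be the least weight of a $k$-link chain across it. The *savings* $\Delta(k)=f(k)-f(k+1)$ are nonnegative integers. Put $\Delta(0)=+\infty$ and $\Delta(z-u)=-\infty$. The following consequences of (3) are known [2, 3]; see also [11, Lemmas 3.4 and 3.5].

**(D)** The savings are nonincreasing. Hence a minimum-weight strict $k$-link chain is $\lambda$-optimal if and only if $\Delta(k)\le\lambda\le\Delta(k-1)$.

**(E)** Given $\lambda$-optimal chains with the fewest and the most links, a $\lambda$-optimal chain with any intermediate number of links can be built in $O(z-u)$ time.

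Let $\lambda$ be an integer. Since the savings are integers, (D) shows that the chains optimal for $\lambda+\frac12$ and $\lambda-\frac12$ are $\lambda$-optimal chains with the fewest and the most links, respectively. We call them the *extreme chains*. Lemma 8 finds them in $O(\mu(u,z))$ time.

Our first algorithm is the search of [3]. It applies in both the interval and the circular case.

**Lemma 9.** For $1\le k\le\min\{n,z-u\}$, a minimum-weight $k$-link chain across $[u,z]$ can be found in $O(n\log(2n/k))$ time.

*Proof.* Let $j=\lceil k/2\rceil$, and take a $j$-link chain whose links have length at most $\lceil(z-u)/j\rceil=O(n/k)$. A ball of order $t$ has at least $2t+1$ members. So each of the $O(n)$ clients has $O(n/k)$ balls that fit inside a link, and $f(j)=O(n^2/k)$. By (D),

$$\Delta(k)\le \frac{f(j)}{k+1-j}=O(n^2/k^2).$$

Use binary search to find the least integer $\lambda\ge0$ for which some $\lambda$-optimal chain has at most $k$ links. This is $\lambda=\max\{\Delta(k),0\}$, so $O(\log(2n/k))$ calls to Lemma 8 suffice. By (D), $k$ lies between the numbers of links of the extreme chains. Then (E) gives a $\lambda$-optimal chain with $k$ links, which has minimum weight among $k$-link chains. ∎

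For small $k$ we use the merging method of Chi and Lian. It rests on two facts, valid for all weights satisfying (3) [11, Lemmas 4.6 and 4.4].

**(F)** Fix $\lambda$ and $u<y<z$. The least number of links in a $\lambda$-optimal chain across $[u,z]$ differs by at most one from the sum of the least numbers for $[u,y]$ and $[y,z]$. The same holds for the greatest numbers.

**(G)** Let $x_0<\dots<x_j$ be a minimum-weight $j$-link chain across $[u,z]$. If $j<z-u$, some minimum-weight $(j+1)$-link chain has its $i$-th inner term in $[x_{i-1},x_i]$ for every $i$. If $j>1$, some minimum-weight $(j-1)$-link chain has its $i$-th inner term in $[x_i,x_{i+1}]$ for every $i$.

Either chain in (G), with its weight, can be found in $O(\mu(u,z))$ time. Indeed, dynamic programming through the listed ranges solves one rectangle per link. We apply Lemma 7 to each rectangle in the smallest block containing it. Each of these blocks spans at most two links of the given chain, so their sizes sum to $O(\mu(u,z))$. We then make the resulting chain strict. We call this operation an *update*.

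The blocks in [11] have equal lengths. Ours must instead be balanced with respect to $\mu$, although one site may be the end $r_v$ of many clients.

**Lemma 10.** For $2\le k\le\min\{n,e-s\}$, a minimum-weight $k$-link chain across $[s,e]$ can be found in $O(n\log k)$ time.

*Proof.* Give each site $y$ with $s<y<e$ a half-open segment of length $1+\#\{v:r_v=y\}$. Place these segments in order so that they cover $[0,M)$, where $M=O(n)$. For a power of two $N\le k$, let $P_N$ be the set of sites whose segments contain a point $iM/N$ with $0<i<N$. Then $|P_N|<N$, the sets are nested, and $P_N$ cuts $[s,e]$ into blocks of size at most $1+M/N=O(n/N)$.

Call an integer $\lambda$ a *cutoff* for a division into blocks if the blocks have $\lambda$-optimal chains with $k$ links in total. Let $N_0$ be the largest power of two not exceeding $k$. Start with any $k-1$ boundaries that include $P_{N_0}$. Every integer greater than $w(s,e)=O(n^2)$ is a cutoff, since each block then uses one link. In successive rounds we erase boundaries to reach $P_{N_0},P_{N_0/2},\dots,P_1=\emptyset$, and we maintain a cutoff.

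The round that reaches $P_N$ erases fewer than $2N$ boundaries. Compute the extreme chains of the new blocks for the old cutoff $\lambda$. If $k$ lies between the two total numbers of links, $\lambda$ remains a cutoff by (E).

Suppose that $k$ exceeds the larger total. By (F), it does so by less than $2N$. Start from the extreme chains with the most links. Keep the next saving of every block in a heap, and repeatedly add a link to the block with the largest saving until there are $k$ links. Let $\lambda'$ be the last saving taken. By (D), every saving used by a block is at least $\lambda'$, and every unused saving is at most $\lambda'$. So $\lambda'$ is a cutoff.

If $k$ is below the smaller total, start from the extreme chains with the fewest links and repeatedly give up the smallest saving in use. The last saving given up is a cutoff for the same reason.

A round computes two extreme chains and at most one initial update per block, in $O(n)$ total time. It then makes $O(N)$ further updates and heap operations, each costing $O(n/N+\log(2N))$. All rounds together take $O(n\log k)$ time. At the end there is one block, and (E) gives the required chain. ∎

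Apply Lemma 2, and then the faster of Lemmas 9 and 10 with $k=p+1$. Each search step or round uses $O(n)$ space, which can be reused. We obtain the following.

**Theorem 1.** Given a model with sorted endpoints, a *p*-median of a connected interval graph and its cost can be computed in $O(n\log(2\min\{p,n/p\}))$ time and $O(n)$ space.

If the endpoints are unsorted, the total time is $O(n\log n)$. For fixed $\varepsilon>0$ and $p\le n^{1-\varepsilon}$, this is optimal in the following sense.

**Theorem 2.** A deterministic algorithm that inspects the unsorted endpoints only by comparisons, and reports the *p*-median cost of every connected interval graph on $n$ vertices, makes at least $n\log_2(n/(9p))$ comparisons in the worst case.

*Proof.* Represent a path by intervals $[a_i,b_i]$ with $a_1<a_2<b_1<a_3<b_2<\cdots$, and present them in each of the $n!$ possible orders. Fix a *p*-median of the path, and assign each vertex to its nearest median, breaking ties to the left.

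Call $i\le n-2$ *good* if $i,i+1,i+2$ are assigned to the same median and that median is not $i+1$. At most $3p-2$ indices are not good. For good $i$, exchanging the consecutive endpoints $b_i$ and $a_{i+2}$ adds the edge $\{i,i+2\}$ and lowers the optimal cost. The exchange affects no comparison other than the one between these two endpoints. So the algorithm must make that comparison.

The comparisons leading to a leaf of the decision tree therefore divide the intervals into at most $3p$ sequences whose internal orders are known. At most $(3p)^n$ presentations reach that leaf. The tree thus has at least $n!/(3p)^n\ge(n/(9p))^n$ leaves. ∎

## 5 *p*-median in circular-arc graphs

The algorithm of [5] solves an interval problem for each of linearly many cuts of the circle. We solve one rooted problem, and then handle all remaining roots together. The interleaving and the recursion follow the scheme for extremal polygons in [1, 6]. Lemma 7 is what lets each depth of the recursion run in linear time.

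**Theorem 3.** Given a model with sorted endpoints, a *p*-median of a connected circular-arc graph and its cost can be computed in $O(n\log(2n/p))$ time and $O(n)$ space.

*Proof.* By Theorem 1 and Lemma 2, we may assume that the arcs cover the circle and that $p<m$. We must find a periodic chain of minimum weight. Write $x\wedge y$ and $x\vee y$ for the termwise minimum and maximum of two periodic chains. Applying (3) to each link gives

$$W(x\wedge y)+W(x\vee y)\le W(x)+W(y). \tag{6}$$

*Interleaving.* By Lemma 9, find a minimum-weight $p$-link chain from $0$ to $m$, and extend it to a periodic chain $a$ with $a_0=0$. It has least weight among the periodic chains having $0$ as a term. Define $a^+$ by $a^+_i=a_{i+1}$. We claim that some optimal periodic chain lies between $a$ and $a^+$ termwise.

Take an optimal $x$, indexed so that $x_{-1}\le0\le x_0$. The chain $x\wedge a$ has the term $0$, so its weight is at least $W(a)$. By (6), $x'=x\vee a$ is optimal. Since $x'_{-1}\le0=a^+_{-1}$, the chain $x'\vee a^+$ also has the term $0$, and its weight is at least $W(a^+)$. So $x'\wedge a^+$ is optimal, which proves the claim.

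Shift the indices of $a$ so that $a_1-a_0\le m/p$ and $0\le a_0<a_1\le m$. Let $\mathcal K$ be the set of periodic chains between $a$ and $a^+$. It is closed under $\wedge$ and $\vee$. For $\rho\in[a_0,a_1]$, call a member of $\mathcal K$ *best for $\rho$* if it has least weight among the members with $x_0=\rho$. It suffices to examine a best chain for each such root $\rho$.

*Recursion.* A subproblem consists of two chains $\underline x\le\overline x$ in $\mathcal K$ and a nonempty range of roots. The invariant is that each of these roots has a best chain between $\underline x$ and $\overline x$. We start with $a$, $a^+$ and $[a_0,a_1]$.

For the middle root $\rho$, compute a best chain $x$ between the two bounds. Pass the smaller roots to the subproblem with bounds $\underline x,x$, and the larger roots to the one with bounds $x,\overline x$.

To check the invariant, let $y$ lie between the bounds and be best for a root $\rho'<\rho$. Then $x\vee y$ belongs to $\mathcal K$ and has root $\rho$, so $W(x\vee y)\ge W(x)$. By (6), $x\wedge y$ is best for $\rho'$, and it lies between $\underline x$ and $x$. Larger roots are symmetric. The depth of the recursion is $O(\log(2m/p))$.

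*Time per depth.* We process all subproblems of one depth together. There are $q\le m/p+1$ of them, and the upper bound of each is termwise at most the lower bound of the next.

In each subproblem, $x$ is found by dynamic programming through the ranges

$$\{\rho\},\ [\underline x_1,\overline x_1],\ \dots,\ [\underline x_{p-1},\overline x_{p-1}],\ \{\rho+m\}.$$

The $i$-th range, counted from zero, lies in $[a_i,a_{i+1}]$. So every choice of one term from each range gives a chain.

For $i=1,\dots,p$ in turn, the $i$-th steps of all $q$ programs form an ordered sequence of rectangles in the block $[a_{i-1},a_{i+1}]\subseteq[0,2m]$. By Lemma 7, the time for this depth is

$$O\Bigl(pq+\sum_{i=1}^p\mu(a_{i-1},a_{i+1})\Bigr)=O(n).$$

Only the current depth and the best chain found so far need to be stored. ∎

## 6 *p*-center in circular-arc graphs

The same balls give a short solution of the *p*-center problem. A greedy test of one radius is standard; compare the linear-time algorithms for circular arcs in [16]. We show that only three radii need testing.

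By [10], we may assume that the arcs cover the circle. We may also assume $p<m$, since otherwise the set described in Lemma 2 is optimal. The optimal radius is then at least one, and centers may be taken to be sites. Call $t\ge0$ *feasible* if radius $t+1$ can be achieved. By Lemma 1, this means that some periodic chain meets every ball of order $t$.

Let $S_t(x)$ be the least right end of a ball of order $t$ lying strictly to the right of $x$. By (1),

$$S_0(x)=\min\{r_v:l_v>x\},\qquad S_t=R^t\circ S_0\circ R^t .$$

A periodic chain meets all balls of order $t$ exactly when $x_{i+1}\le S_t(x_i)$ for all $i$. Since $S_t$ is nondecreasing, $t$ is feasible if and only if

$$S_t^{\,p}(x)\ge x+m\quad\text{for some }x\in[0,m-1]. \tag{7}$$

In that case the terms $\min\{S_t^{\,i}(x),x+m\}$, for $0\le i\le p$, give a solution.

Let $\kappa$ be the least integer with $R^\kappa(0)\ge m$, and let $t_0$ be the least $t\ge0$ with $(2t+1)p\ge\kappa$.

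**Lemma 11.** The value $t_0$ is feasible, and every feasible $t$ is at least $t_0-2$.

*Proof.* By (2), $S_0(x)\ge R(x)$. The site $y=R(x)+1$ is a client with $l_y>x$ and $r_y=R(y)\le R^3(x)$, so $S_0(x)\le R^3(x)$. Hence

$$R^{2t+1}\le S_t\le R^{2t+3}.$$

The first inequality shows that $t_0$ satisfies (7) with $x=0$.

Now let $t$ be feasible, and put $Q=(2t+3)p$. By periodicity, $R^Q(x)\ge x+m$ for some $x\le0$. Choose $j\ge0$ with $R^j(x)\le0<R^{j+1}(x)$. Then

$$R^{Q+1}(0)\ge R^{j+1}(R^Q(x))\ge R^{j+1}(x)+m>m .$$

Thus $\kappa\le Q+1\le(2t+5)p$, and $t_0\le t+2$. ∎

It remains to test (7) in linear time for a given $t\le t_0$. The value $\kappa$ and the table of $S_0$ over one period are found by scanning. Since $t\le\kappa-1$, we have $R^t(x)\le R^t(0)+m<2m$ for $x\in[0,m-1]$. So (C) tabulates $R^t$ over one period, and periodicity then gives $S_t$.

Finally, apply (C) to the forest on $[0,2m-1]$ with parent map $S_t$, where a node is a root if its image is at least $2m$. A site $x\in[0,m-1]$ satisfies (7) exactly when its $p$-th ancestor either does not exist or is at least $x+m$. Testing the nonnegative values among $t_0-2$, $t_0-1$ and $t_0$ gives our last result.

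**Theorem 4.** Given a model with sorted endpoints, a *p*-center of a connected circular-arc graph can be computed in $O(n)$ time.

## References

1. A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber, "Geometric applications of a matrix-searching algorithm", *Algorithmica*, 2 (1987), 195–208.
2. A. Aggarwal, B. Schieber and T. Tokuyama, "Finding a minimum-weight k-link path in graphs with the concave Monge property and applications", *Discrete & Computational Geometry*, 12 (1994), 263–280.
3. W. Bein, L. Larmore and J. Park, "The d-edge shortest-path problem for a Monge graph", technical report, 1992.
4. M. Bender and M. Farach-Colton, "The level ancestor problem simplified", *Theoretical Computer Science*, 321 (2004), 5–12.
5. S. Bespamyatnikh, B. Bhattacharya, J. M. Keil, D. Kirkpatrick and M. Segal, "Efficient algorithms for centers and medians in interval and circular-arc graphs", in *Proc. ESA 2000*, LNCS 1879.
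6. J. Boyce, D. Dobkin, R. Drysdale and L. Guibas, "Finding extremal polygons", *SIAM Journal on Computing*, 14 (1985), 134–147.
7. J. Brank and T. Hočevar, "Cardinality-constrained interval stabbing problem", arXiv:2611.34089, 2026.
8. D. Z. Chen, D. T. Lee, R. Sridhar and C. Sekharan, "Solving the all-pair shortest path query problem on interval and circular-arc graphs", *Networks*, 31 (1998).
9. Y. Chen and C. Xu, "Unimodal-cost k-median on a line", in *Proc. ESA 2026*, LIPIcs 388, article 79.
10. T. C. E. Cheng, L. Kang and C. T. Ng, "An improved algorithm for the p-center problem on interval graphs with unit lengths", *Computers & Operations Research*, 34 (2007), 2215–2222.
11. S. Chi and J. Lian, "A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs", arXiv:2611.37194, 2026.
12. H. Gabow and R. Tarjan, "A linear-time algorithm for a special case of disjoint set union", *Journal of Computer and System Sciences*, 30 (1985), 209–221.
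13. Z. Galil and K. Park, "A linear-time algorithm for concave one-dimensional dynamic programming", *Information Processing Letters*, 33 (1990), 309–311.
14. P. Gawrychowski, "Faster algorithm for computing the edit distance between SLP-compressed strings", in *Proc. SPIRE 2012*.
15. R. Hassin and A. Tamir, "Improved complexity bounds for location problems on the real line", *Operations Research Letters*, 10 (1991), 395–402.
16. W.-L. Hsu and K.-H. Tsai, "Linear time algorithms on circular-arc graphs", *Information Processing Letters*, 40 (1991), 123–129.
17. O. Kariv and S. L. Hakimi, "An algorithmic approach to network location problems II: The p-medians", *SIAM Journal on Applied Mathematics*, 37 (1979), 539–560.
18. L. Larmore and B. Schieber, "On-line dynamic programming with applications to the prediction of RNA secondary structure", *Journal of Algorithms*, 12 (1991), 490–515.
19. A. Tamir, "An O(pn²) algorithm for the p-median and related problems on tree graphs", *Operations Research Letters*, 19 (1996), 59–64.
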